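# Lie Brackets and Low-Cost Shocks of Hamilton-Jacobi-Bellman Equations

Claude

*Autonomous unpublished manuscript*

## Foreword

This paper determines when Pontryagin's conditions are sufficient for optimality in the Bolza problem near a given state, for short times and low costs, uniformly in the size of the terminal penalty. The system is control-affine, the running cost is quadratic in the control, and the penalty is strongly convex with bounded condition number.

The answer is an inequality between Lie brackets of the data. It is also equivalent to the absence of shocks and to the smoothness of the value function in the same region. The equivalence holds at every point for analytic systems, and on an open dense set for smooth ones, with no controllability assumption.

When the inequality fails for an analytic system, the brackets determine a rational number $\bar\kappa$. A large penalty of size $\lambda$ then creates no low-cost shock on horizons shorter than $\lambda^{-1/(2\bar\kappa+1)}$, and this exponent is sharp.

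## 1 Introduction

Let $V$ be the value function of the Bolza problem

$$\text{minimize}\quad J=\int_{t_0}^T\Big(l(x(t))+\tfrac12|u(t)|^2\Big)dt+\varphi(x(T)) \tag{1}$$

for the control system

$$x'=f(x)+\sum_{i=1}^m u_ig_i(x)=f(x)+g(x)u,\qquad x(t_0)=x_0\in\mathbf R^n,\quad u(t)\in\mathbf R^m. \tag{2}$$

Wherever it is differentiable, $V$ satisfies

$$-\frac{\partial V}{\partial t}+H\Big(x,-\frac{\partial V}{\partial x}\Big)=0,\qquad H(x,p)=\langle p,f(x)\rangle+\tfrac12|g(x)^\star p|^2-l(x). \tag{3}$$

The *characteristics* of (3) are the solutions of

$$x'=\frac{\partial H}{\partial p}(x,p),\qquad -p'=\frac{\partial H}{\partial x}(x,p) \tag{4}$$

with $p(T)=-\nabla\varphi(x(T))$. Their control is $u=g(x)^\star p$. A *shock* occurs when two distinct characteristics start from the same $(t_0,x_0)$.

Byrnes and Frankowska [9] proved that the absence of shocks, the uniqueness of optimal trajectories and the $C^1$ regularity of $V$ are equivalent; see also [10]. These properties make the maximum principle sufficient, but none of them can be read off the data. Caroff and Frankowska [12] looked for conditions on the data by means of Riccati equations. They treated linear convex problems and a class of drifts with a symmetry property. For general systems they obtained a shock-free time interval that depends on bounds for $\varphi'$ and $\varphi''$.

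Later global results use convexity, either directly [14] or after a canonical transformation [6]. The latter work assumes that $H''$ is bounded, which for (3) forces $f$ to be affine. The theory of conjugate points and of short arcs [13], [3], [2], [8] examines one extremal at a time, and its time intervals depend on that extremal. Gusev and Osipov [15], building on Polyak [19], gave sufficient conditions on the controllability Gramian for the related property that small-time reachable sets are convex.

We ask which systems have a shock-free time that does not shrink when the terminal cost is made steeper. The model is $\varphi=\frac\lambda2|x-z|^2$ with $\lambda\to\infty$. We work near a point $\bar x$, in the region where $(T-t)V$ is small. For Riemannian energy, $2(T-t)V$ tends to the squared distance to $z$, so this region is a small ball and the question is whether the injectivity radius is positive. In sub-Riemannian geometry it is not [1].

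We give a necessary and sufficient condition for systems with drift. Set $g_i^a=\mathrm{ad}_f^{\,a}g_i$ and $\Gamma^k(x)=\mathrm{span}\{g_i^a(x):a\le k,\ i\le m\}$. Where these spaces have constant dimension, the condition is

$$[g_i^a,g_j^b](x)\in\Gamma^{a+b}(x)\qquad\text{for all } a,b,i,j. \tag{5}$$

It does not involve $l$, and it is strictly weaker than static feedback linearizability. For analytic systems, a bracket inequality replaces (5) at the remaining points. A graded version of this inequality gives the sharp exponent of the shock-free time. Nothing is claimed outside the low-cost region, where shocks may depend on the data far from $\bar x$.

The proofs borrow several known ideas.

- The change of time scale is used in [15].
- Exponential maps built from scaled brackets come from Nagel, Stein and Wainger [18] and Street [20].
- Redundant generators, with the scale as an extra variable, are used in [5], following [4].
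- Higher brackets are compared with the fields $g_i^a$ in the study of switchings [21] and of local controllability [7].

Section 2 contains the assumptions and the main theorems, which are proved in Section 3. Section 4 evaluates the condition and applies it to fixed end points and to arbitrary horizons.

## 2 Lie Brackets and Shocks

Our convention is $[X,Y]=Y'X-X'Y$. A *bracket* is one of the fields $g_i^a$ or an iterated Lie bracket of such fields. Its *weight* is the sum of their upper indices. If $X$ has weight $w$, then $\theta^wX(x)$ is a *scaled bracket*, regarded as a function of $(x,\theta)$. The parameter $\theta$ will be the horizon $T-t_0$.

Fix $\bar x\in\mathbf R^n$. The following assumptions are in force throughout.

**H₁)** $f,g,l$ are $C^\infty$, $l\ge0$, and $f,g$ have at most linear growth.

**H₂)** There are scaled brackets $Z_1,\dots,Z_d$ whose first $d_0=m(r+1)$ members are the $\theta^ag_i^a$, $0\le a\le r$, with $Z_i=g_i$ for $i\le m$. As germs at $(\bar x,0)$, every scaled bracket is a combination of $Z_1,\dots,Z_d$, and every $\theta^ag_i^a$ is a combination of $Z_1,\dots,Z_{d_0}$, with coefficients smooth in $(x,\theta)$.

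Assumption H₂) holds whenever $f,g$ are analytic near $\bar x$, because the ring of analytic germs is Noetherian. For smooth data it holds if all the $\Gamma^k$, and all the spans of the brackets of weight at most $k$, have constant dimension near $\bar x$: take frames adapted to these filtrations. Such points $\bar x$ form an open dense set.

Let $Z(x,\theta)$ be the matrix with columns $Z_1,\dots,Z_d$, and set

$$M(x,p,\theta)=|Z(x,\theta)^\star p|,\qquad N(x,p,\theta)=\Big(\sum_{j\le d_0}\langle p,Z_j(x,\theta)\rangle^2\Big)^{1/2}.$$

Thus $M$ measures all the brackets, and $N$ only those of the linearized system. For $\kappa\in[0,\infty]$, with the convention $\theta^\infty=0$, consider the condition

$(D_\kappa)$ *There is $C$ such that, for all $x$ near $\bar x$, all small $\theta>0$ and all $p\in\mathbf R^n$,*

$$M(x,p,\theta)\le C\big(N(x,p,\theta)+\theta^\kappa|p|\big).$$

It does not depend on the choice of the $Z_j$, and $(D_0)$ is always true.

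We put problem (1), (2) on the unit interval by setting $\theta=T-t_0$, $t=t_0+\theta\sigma$ and $v(\sigma)=\theta u(t)$. The system becomes

$$\frac{dx}{d\sigma}=\theta f(x)+g(x)v,\qquad x(0)=x_0. \tag{6}$$

Denote its solution by $x_v$, its end point by $E(v)$, and the norm of $L^2(0,1)$ by $\|\cdot\|$. Then $\theta J$ equals

$$F(v)=I(v)+\theta\varphi(E(v)),\qquad I(v)=\tfrac12\|v\|^2+\theta^2\int_0^1l(x_v)\,d\sigma. \tag{7}$$

We recall some classical facts; compare [9], [10], [11].

**Proposition 2.1** *Let $\varphi\ge0$ be $C^\infty$.*

*a) Optimal controls exist. The critical points of $F$ are exactly the rescaled controls of the characteristics starting from $(t_0,x_0)$.*

*b) $V$ is locally semiconcave on $\{t<T\}$. It is a $C^1$ solution of (3) on every open subset where it is differentiable.*

*c) $V$ is differentiable at every $(t_0,x_0)$, $t_0<T$, from which the optimal trajectory is unique.*

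Under H₁) the usual arguments apply to (7). The function $F$ is smooth in $(\theta,x_0,v)$, with derivatives bounded on bounded sets, and it is coercive and weakly lower semicontinuous in $v$. Its gradient is $v-\theta g^\star p$, where $p$ is the adjoint state. Hence the minimizers lie locally in a compact subset of $L^2$, and $V=\theta^{-1}\min F$ is locally the minimum of a compact family of smooth functions.

Fix $\Lambda\ge1$. For $\lambda>0$ define the class of terminal costs

$$\mathcal Q_\lambda=\{\varphi\in C^\infty(\mathbf R^n):\ \varphi\ge0,\ \ \lambda\, Id\le\varphi''\le\Lambda\lambda\, Id\}.$$

It contains all the functions $\frac\lambda2|x-z|^2$. Given $\kappa$, $\lambda$, $\varphi\in\mathcal Q_\lambda$ and $0<\delta<1$, set

$$O_\delta=\{(t,x):\ |x-\bar x|<\delta,\ \ 0<T-t<\delta,\ \ \lambda(T-t)^{2\kappa+1}<1\},$$

$$\Omega_\delta=\{(t,x)\in O_\delta:\ (T-t)V(t,x)<\delta\}.$$

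A characteristic on $[t_0,T]$ is *$\delta$-small* if $(t_0,x(t_0))\in O_\delta$ and its cost satisfies $(T-t_0)J<\delta$. For $\kappa=\infty$ these definitions put no restriction on $\lambda$.

**Theorem 2.2** *Assume H₁), H₂) and let $\kappa\in[0,\infty]$. The statements below are equivalent. Each of ii)–vi) means that, for some $\delta\in(0,1)$, the property holds for all $\lambda>0$ and all $\varphi\in\mathcal Q_\lambda$.*

*i) Condition $(D_\kappa)$ holds.*

*ii) Every $\delta$-small characteristic is optimal.*

*iii) There is no shock between two $\delta$-small characteristics.*

*iv) The optimal trajectory from each point of $\Omega_\delta$ is unique.*

*v) $V$ is differentiable on $\Omega_\delta$.*

*vi) $V$ is $C^\infty$ on $\Omega_\delta$.*

Optimality is always meant among all trajectories of (2), including those that go far from $\bar x$.

**Theorem 2.3** *If $f,g$ are analytic near $\bar x$, there is $\bar\kappa\ge0$, rational or infinite, such that $(D_\kappa)$ holds if and only if $\kappa\le\bar\kappa$.*

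When $\bar\kappa<\infty$, the low-cost region is therefore free of shocks for $T-t<\min(\delta,\lambda^{-1/(2\bar\kappa+1)})$. This becomes false, for every $\delta$ and every $l$, if $1/(2\bar\kappa+1)$ is replaced by a smaller positive number.

Taking $\Lambda=1$ also gives a necessary condition for the global property studied in [12]. Suppose that $T>0$ and that $V$ is differentiable on $(0,T)\times\mathbf R^n$ for every terminal cost $\frac\lambda2|x-z|^2$. Then $(D_\infty)$ holds at every point where H₂) does.

## 3 Properties of Short Characteristics

Below, $C$ denotes constants independent of $\theta$, $\lambda$, $\varphi$ and the controls. We usually omit $\theta$ from the arguments of $Z$.

### 3.1 Reduction to a Driftless System

Set $Z_0=\theta f$. By H₂) and the Jacobi identity there are $d\times d$ matrices $C_i(x,\theta)$, smooth near $(\bar x,0)$, such that

$$[Z_i,Z_j]=\sum_{k=1}^d(C_i)_{kj}Z_k,\qquad 0\le i\le d,\quad 1\le j\le d. \tag{8}$$

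For $i=0$ and $j\le d_0$ we choose (8) to involve only $Z_1,\dots,Z_{d_0}$. For $a<r$ we take it to be the identity $[Z_0,\theta^ag_i^a]=\theta^{a+1}g_i^{a+1}$.

**Lemma 3.1** *Let $\gamma'=\sum_{i=0}^da_i(s)Z_i(\gamma)$ in the domain of (8), with $a_i$ integrable, and let $c$ be integrable. If $b'=-\sum_ia_iC_i(\gamma)b+c$, then $\xi=Z(\gamma)b$ solves*

$$\xi'=\sum_ia_iZ_i'(\gamma)\xi+Z(\gamma)c.$$

**Proof** — By (8), $\frac d{ds}Z(\gamma)=\sum_ia_i\,(Z_i'Z+ZC_i)(\gamma)$. Apply the product rule. □

For $(x,\theta)$ near $(\bar x,0)$, $y$ near $0$ in $\mathbf R^d$ and $\sigma\in[0,1]$, define

$$\chi_x(y)=\exp\Big(\sum_{j=1}^dy_jZ_j\Big)(x),\qquad \Phi(\sigma,y)=\exp\big((\sigma-1)\theta f\big)(\chi_x(y)),$$

where $\exp$ denotes the time-one flow. These maps need not be injective or have constant rank.

**Lemma 3.2** *There is an invertible $d\times d$ matrix $W(\sigma,y)$, smooth in $(\sigma,y,x,\theta)$ including $\theta=0$, such that*

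$$\partial_y\Phi=Z(\Phi)W,\qquad W(1,0)=Id. \tag{9}$$

*Moreover*

$$|\chi_x(y)-x-Z(x)y|\le C\,|y|\,|Z(x)y|. \tag{10}$$

**Proof** — Apply Lemma 3.1 along the flow defining $\chi_x(y)$, with $b(0)=0$ and $c$ constant. This gives $\partial_y\chi_x(y)c=Z(\chi_x(y))b(1)$, and $b(1)=c$ when $y=0$. Apply it again along the flow of $(\sigma-1)Z_0$, with zero forcing. The resulting matrix $W$ comes from linear equations with smooth coefficients. For $y=0$ it is a fundamental matrix, so it is invertible for small $y$.

The field $\sum y_jZ_j$ has the value $Z(x)y$ at $x$ and Lipschitz constant at most $C|y|$. The Gronwall lemma gives (10). □

Let $e_j$ be the canonical basis of $\mathbf R^d$, and set $G_i=W^{-1}e_i$ for $i\le m$. If $y$ solves the *lifted system*

$$y'=\sum_{i=1}^mv_i(\sigma)G_i(\sigma,y), \tag{11}$$

then $\Phi(\sigma,y(\sigma))$ solves the differential equation in (6). Differentiating $\partial_y\Phi\,G_i=g_i(\Phi)$ repeatedly in $\sigma$ yields

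$$\partial_y\Phi\ \partial_\sigma^aG_i=\theta^ag_i^a(\Phi). \tag{12}$$

System (11) is smooth in $(x,\theta)$ up to $\theta=0$. It thus retains the directions in which the reachable set of (6) collapses as $\theta\to0$.

### 3.2 Comparison of Costs

**Lemma 3.3** *There is $\rho>0$ with the following property. Let $|x_0-\bar x|$, $\theta$, $\|v\|$, $\|w\|$ be at most $\rho$, and set $\omega=w-v$, $\Delta=E(w)-E(v)$. Then, for all $p\in\mathbf R^n$,*

$$|\langle p,\Delta-E'(v)\omega\rangle|\le C\,M(E(v),p,\theta)\|\omega\|^2+C\,|p|\,\|\omega\|\,|\Delta|. \tag{13}$$

**Proof** — By Lemma 3.1, $E'(v)\omega=Z(E(v))A(v)\omega$, where $A(v)\omega=b(1)$ and

$$b'=-\Big(C_0+\sum_{i\le m}v_iC_i\Big)(x_v)\,b+\sum_{i\le m}\omega_ie_i,\qquad b(0)=0.$$

By the Gronwall lemma, the operator $A(v)$ is bounded and Lipschitz in $v$, uniformly in $(x_0,\theta)$. Hence the curve $\gamma(s)=E(v+s\omega)$, $0\le s\le1$, satisfies $\gamma'=Z(\gamma)a(s)$, where $a(s)=A(v+s\omega)\omega$ and

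$$|a(s)|\le C\|\omega\|,\qquad |a(s)-a(0)|\le C\|\omega\|^2.$$

Use Lemma 3.2 with $x=E(v)$, and solve $y'=W(1,y)^{-1}a(s)$, $y(0)=0$. The curve $\chi_x(y(s))$ solves the same Cauchy problem as $\gamma$. Therefore

$$\chi_x(y(1))=E(w),\qquad |y(1)-a(0)|\le C\|\omega\|^2.$$

By (10), $|\Delta-Z(x)y(1)|\le C\|\omega\|\,|Z(x)y(1)|$. For small $\rho$ this implies $|Z(x)y(1)|\le2|\Delta|$. Since $Z(x)a(0)=E'(v)\omega$, we obtain

$$\Delta-E'(v)\omega=Z(x)\big(y(1)-a(0)\big)+O(\|\omega\|\,|\Delta|),$$

and (13) follows. □

To a solution $(x,p)$ of (4) on an interval of length $\theta$ we associate $h=\theta Z(x)^\star p$, as a function of $\sigma$. The rescaled control is $v=(h_1,\dots,h_m)$. For any vector field $X$,

$$\frac d{dt}\langle p,X(x)\rangle=\langle p,[f+gu,X](x)\rangle+\langle\nabla l(x),X(x)\rangle.$$

Together with (8), this gives the closed system

$$\frac{dx}{d\sigma}=\theta f+\sum_{i\le m}h_ig_i,\qquad \frac{dh}{d\sigma}=\Big(C_0+\sum_{i\le m}h_iC_i\Big)^{\!\star}h+\theta^2Z^\star\nabla l. \tag{14}$$

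**Lemma 3.4** *Assume $(D_\kappa)$. Consider a sequence of solutions of (4) on intervals $[t_0,T]$ such that*

$$\theta\to0,\qquad x(t_0)\to\bar x,\qquad \|v\|\to0,\qquad \theta^{\kappa+1}|p(T)|\to0.$$

*Then $\max|h|\to0$.*

**Proof** — The trajectories converge uniformly to $\bar x$. By (14) and the Gronwall lemma,

$$\max|h|\le C(|h(1)|+\theta^2). \tag{15}$$

The functions $h/(1+\max|h|)$ are bounded, with derivatives bounded in $L^2$. Every subsequence thus has a further subsequence converging uniformly to a solution of $k'=C_0(\bar x,0)^\star k$.

The first $m$ components of $k$ vanish because $\|v\|\to0$. For $a<r$, the component corresponding to $g_i^{a+1}$ is the derivative of the one corresponding to $g_i^a$. So the first $d_0$ components vanish, and

$$\theta N(x(T),p(T),\theta)=o(1+\max|h|).$$

Now $(D_\kappa)$ gives $|h(1)|=o(1+\max|h|)$. We conclude by (15). □

**Theorem 3.5** *Assume $(D_\kappa)$. There is $\delta>0$ such that, for all $\lambda>0$ and $\varphi\in\mathcal Q_\lambda$, the control of each $\delta$-small characteristic is the unique optimal control, and $V$ is $C^\infty$ on $\Omega_\delta$.*

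**Proof** — Take $\delta<\min(\rho,\rho^2/2)$. Let $v$ be the rescaled control of a $\delta$-small characteristic, and write $p=p(T)$. Then $\|v\|^2<2\delta$.

Since $\varphi\ge0$ and $\varphi''\le\Lambda\lambda\,Id$, we have $|\nabla\varphi|^2\le2\Lambda\lambda\varphi$. Consequently

$$\theta|p|^2\le2\Lambda\lambda\delta,\qquad (\theta^{\kappa+1}|p|)^2\le2\Lambda\delta. \tag{16}$$

By Lemma 3.4, $\theta M(E(v),p,\theta)\le\varepsilon(\delta)$, where $\varepsilon(\delta)\to0$ as $\delta\to0$, independently of $\lambda$ and $\varphi$.

Let $\|w\|\le\rho$, and define $\omega,\Delta$ as in Lemma 3.3. As $v$ is critical for $F$, we have $I'(v)\omega=\theta\langle p,E'(v)\omega\rangle$. Hence

$$I(w)-I(v)\ge\theta\langle p,E'(v)\omega\rangle+(\tfrac12-C\theta^2)\|\omega\|^2,$$

$$\theta\varphi(E(w))-\theta\varphi(E(v))\ge-\theta\langle p,\Delta\rangle+\tfrac12\lambda\theta|\Delta|^2.$$

Adding these inequalities and using (13), we get

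$$F(w)-F(v)\ge\big(\tfrac12-C\theta^2-C\varepsilon(\delta)\big)\|\omega\|^2-C\theta|p|\,\|\omega\|\,|\Delta|+\tfrac12\lambda\theta|\Delta|^2.$$

By (16), the last two terms together are at least $-C^2\Lambda\delta\|\omega\|^2$. For small $\delta$ it follows that

$$F(w)\ge F(v)+\tfrac14\|w-v\|^2\qquad\text{whenever }\|w\|\le\rho. \tag{17}$$

If $\|w\|>\rho$, then $F(w)>\rho^2/2>F(v)$. So $v$ is the unique minimizer.

At a point of $\Omega_\delta$ the optimal characteristic is $\delta$-small, and (17) gives $F''(v)\ge\frac12Id$. The implicit function theorem provides a smooth family of critical points for nearby $(t_0,x_0)$. Their characteristics are still $\delta$-small, hence optimal. Thus $V$ is smooth near that point. □

### 3.3 Existence of Nonoptimal Characteristics

**Theorem 3.6** *Assume that $(D_\kappa)$ fails. For every $\delta\in(0,1)$ there are $\lambda>0$ and $z\in\mathbf R^n$ such that the problem with $\varphi=\frac\lambda2|x-z|^2$ has a $\delta$-small characteristic which is not optimal.*

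We shall place the target $z$ in a direction that the linearized system almost fails to reach, but that the nonlinear system reaches cheaply. A characteristic with almost zero control then pays the whole penalty, while a competitor avoids most of it. The length scale must be chosen so that the competitor can cancel its displacement in all the directions of larger scale.

**Proof** — There are sequences $x_\nu\to\bar x$, $\theta_\nu\to0^+$ and $q_\nu$ such that

$$M(x_\nu,q_\nu,\theta_\nu)=1,\qquad N(x_\nu,q_\nu,\theta_\nu)+\theta_\nu^\kappa|q_\nu|\to0.$$

We pass to subsequences freely and often omit $\nu$.

*Step 1: choice of the scale.* Write the singular value decomposition

$$Z(x_\nu,\theta_\nu)y=\sum_is_i\langle\beta_i,y\rangle\alpha_i,\qquad s_1\ge s_2\ge\dots>0,$$

with orthonormal families $\alpha_i\in\mathbf R^n$ and $\beta_i\in\mathbf R^d$. We may assume that the rank is constant and that $\alpha_i\to\bar\alpha_i$, $\beta_i\to\bar\beta_i$. We may also assume that all ratios $s_i/s_j$ and $s_i/\theta^\kappa$ converge in $[0,\infty]$; the latter are $\infty$ if $\kappa=\infty$. Set

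$$B_ky=(\langle\beta_i,y\rangle)_{i\le k},\qquad \bar B_k=\lim B_k,\qquad R_k=\mathrm{span}\{\bar B_ke_j:j\le d_0\}\subset\mathbf R^k.$$

Let $i_1$ be the number of indices with $s_i/\theta^\kappa\to\infty$. The unit vector $Z^\star q_\nu$ has coordinates $s_i\langle\alpha_i,q_\nu\rangle$ along the $\beta_i$, and those with $i>i_1$ tend to zero. Its first $d_0$ canonical coordinates also tend to zero. In the limit we get a unit vector of $\mathbf R^{i_1}$ orthogonal to $R_{i_1}$. So there is a least index $i_0\le i_1$ with $R_{i_0}\ne\mathbf R^{i_0}$.

Put $s=s_{i_0}$ and $c_i=\lim s_i/s$. Let $k$ be the last index with $c_k>0$, and write $B,\bar B,R$ for $B_k,\bar B_k,R_k$. Since $i_0\le i_1$ and $i_0\le k$,

$$\theta^\kappa/s\to0,\qquad R\ne\mathbf R^k. \tag{18}$$

Let $D$ be the diagonal $k\times k$ matrix with entries $1/c_i$, where $1/\infty=0$. A vector of $R^\perp\cap\ker D$ is supported on the indices $i<i_0$, so it vanishes by the minimality of $i_0$. Thus $\langle\pi,D^2\pi\rangle>0$ for all nonzero $\pi\in R^\perp$. Setting $S=D^2R^\perp$, we get

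$$\mathbf R^k=R\oplus S,\qquad S\ne\{0\}.$$

For $\pi\in R^\perp$ define

$$\zeta(\pi)=\sum_{i\le k}(D\pi)_i\bar\alpha_i,\qquad p_\nu(\pi)=\sum_{i\le k}\frac{\pi_i}{s_i}\alpha_i.$$

Then $\zeta(\pi)\ne0$ if $\pi\ne0$, and

$$Z^\star p_\nu(\pi)\to\bar B^\star\pi,\qquad s\,p_\nu(\pi)\to\zeta(\pi). \tag{19}$$

Elements of $S$ have zero coordinates wherever $c_i=\infty$, and $s_i/s\to0$ for $i>k$. Hence, for every bounded sequence $y_\nu$,

$$By_\nu\in S\ \text{ and }\ By_\nu\to D^2\pi\quad\Longrightarrow\quad s^{-1}Zy_\nu\to\zeta(\pi). \tag{20}$$

*Step 2: a correcting control.* Consider the lifted system (11) with parameters $(x_\nu,\theta_\nu)$. We call the one with parameters $(\bar x,0)$ the *limit system*.

Each $Z_j$ is an iterated bracket of fields $\theta^ag_i^a$. Let $\tilde Z_j(\sigma,\cdot)$ be the same bracket of the fields $\partial_\sigma^aG_i(\sigma,\cdot)$. By (12), $\partial_y\Phi\,\tilde Z_j=Z_j(\Phi)$. At $(\sigma,y)=(1,0)$ this says that $\tilde Z_j(1,0)-e_j$ belongs to $\ker Z(x_\nu,\theta_\nu)\subset\ker B$. For the limit system we deduce

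$$\bar B\tilde Z_j(1,0)=\bar Be_j,\qquad j=1,\dots,d. \tag{21}$$

Since $\bar B$ is onto, we can fix $\sigma_1\in(0,1)$ so that the vectors $\bar B\tilde Z_j(\sigma_1,0)$ span $\mathbf R^k$.

For the limit system, the range of

$$\omega\longmapsto\bar B\int_{\sigma_1}^1\sum_i\omega_i(\sigma)G_i(\sigma,0)\,d\sigma$$

contains all the vectors $\bar B\,\partial^a_\sigma G_i(1,0)$. By (21) it contains $R$. Choose a finite-dimensional space $\mathcal C$ of controls on $[\sigma_1,1]$ which is mapped isomorphically onto $R$.

Let $Y(y,\omega)$ be the state of (11) at time $1$, starting from $y$ at time $\sigma_1$ with control $\omega\in\mathcal C$. By the implicit function theorem, for $y$ near $0$ and $(x,\theta,B)$ near $(\bar x,0,\bar B)$, there is a unique small $\omega\in\mathcal C$ with

$$B\,Y(y,\omega)\in S.$$

We call it the *correction*. It depends smoothly on $(y,x,\theta,B)$.

For the limit system denote the correction by $\omega(y)$, and set $\psi(y)=\bar BY(y,\omega(y))$. Then $\omega(0)=0$, $\psi(0)=0$ and $\psi'(0)=\Pi\bar B$, where $\Pi$ is the projection onto $S$ along $R$. In particular,

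$$\psi'(0)\tilde Z_j(\sigma_1,0)\ne0\quad\text{for some }j. \tag{22}$$

*Step 3: a cheap displacement in $S$.* We claim that there are arbitrarily small controls on $[0,\sigma_1]$ which steer the limit system from $0$ to a point where $\psi\ne0$.

Suppose not. Take disjoint intervals $J_1<\dots<J_b$ in $[0,\sigma_1]$ and indices $j_1,\dots,j_b\le m$. Use the control whose component $j_a$ equals $\varepsilon_a$ on $J_a$, and which is zero otherwise. The final value of $\psi$ vanishes for all small $\varepsilon$. Its mixed derivative in $\varepsilon_1,\dots,\varepsilon_b$ at zero is

$$\int_{J_1\times\dots\times J_b}\big(G_{j_1}(\tau_1)\cdots G_{j_b}(\tau_b)\psi\big)(0)\,d\tau,$$

where the fields act as derivations in $y$. So the integrand vanishes whenever $0<\tau_1<\dots<\tau_b<\sigma_1$.

Differentiate in the variables $\tau_a$ and let them all tend to $\sigma_1$. We find that every product of the derivations $\partial_\sigma^aG_i(\sigma_1,\cdot)$, applied to $\psi$, vanishes at $0$. But $\tilde Z_j(\sigma_1,\cdot)$ is a linear combination of such products. This contradicts (22) and proves the claim.

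Complete such a control by its correction. We obtain an arbitrarily small control $\bar w$ on $[0,1]$ which steers the limit system from $0$ to a point $\bar y$ with

$$\bar B\bar y=D^2\pi,\qquad \pi\in R^\perp\setminus\{0\}.$$

Fix $\bar w$ so that $\|\bar w\|^2\le\delta/2$ and $C|\bar y|\le1/2$, with $C$ from (10). Set

$$\zeta=\zeta(\pi),\qquad p_\nu=p_\nu(\pi),\qquad \mu=\delta/|\zeta|^2.$$

*Step 4: the characteristic.* Define

$$\lambda=\frac{\mu}{\theta s^2},\qquad z=x_\nu+s^2p_\nu,\qquad \varphi(x)=\frac\lambda2|x-z|^2.$$

The characteristic with $x(T)=x_\nu$ has $\theta p(T)=\mu p_\nu$. By (19), $h(1)\to\mu\bar B^\star\pi$. The first $d_0$ components of this limit vanish, because $\pi\perp R$.

For $\theta=0$, the solution of (14) with final value $(\bar x,\mu\bar B^\star\pi)$ is given by $x\equiv\bar x$ and $h'=C_0(\bar x,0)^\star h$. Indeed, by our choice of $C_0$, the first $d_0$ components of this linear equation form a closed system, so they remain zero.

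By continuous dependence, for large $\nu$ the characteristic exists on $[t_0,T]$, where $t_0=T-\theta$. Moreover $x(t_0)\to\bar x$, and its rescaled control $v_\nu$ tends to zero uniformly. By (19) and (18),

$$F(v_\nu)=\frac\mu2|sp_\nu|^2+o(1)\to\frac\delta2,\qquad \lambda\theta^{2\kappa+1}=\mu\,\frac{\theta^{2\kappa}}{s^2}\to0.$$

So the characteristic is $\delta$-small for large $\nu$.

*Step 5: the competitor.* Solve (11) backwards from $y(1)=0$ with the control $v_\nu$. The image of this solution under $\Phi$ is the trajectory of the characteristic, and its initial value $y^0_\nu$ tends to $0$.

Starting from $y_\nu^0$, apply $\bar w$ on $[0,\sigma_1]$ and then the correction for the parameters $(x_\nu,\theta_\nu,B)$. This gives controls $w_\nu\to\bar w$ and final states $y_\nu\to\bar y$ with $By_\nu\in S$. The corresponding trajectory of (6) starts at $x(t_0)$ and ends at $\chi_{x_\nu}(y_\nu)$. By (20), (10) and (19),

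$$\limsup\ s^{-1}|\chi_{x_\nu}(y_\nu)-z|\le C|\bar y|\,|\zeta|\le\tfrac12|\zeta|.$$

Therefore

$$\limsup F(w_\nu)\le\frac12\|\bar w\|^2+\frac\mu8|\zeta|^2\le\frac{3\delta}8<\lim F(v_\nu).$$

For large $\nu$ the characteristic is not optimal. □

### 3.4 Proofs of the Main Theorems

**Proof of Theorem 2.2** — By Theorem 3.5, i) implies ii), iii) and vi). By Theorem 3.6, ii) implies i). Optimal characteristics from $\Omega_\delta$ are $\delta$-small, so iii) implies iv). Proposition 2.1 shows that iv) implies v), and clearly vi) implies v). It remains to deduce ii) from v), which is a local form of the result of [9].

Let $\delta$ be as in v), and let $\delta_0$ be given by Theorem 3.5 for $\kappa=0$. Along a $\delta'$-small characteristic, $|x(t)-\bar x|\le C\sqrt{\delta'}$. Choose $\delta'<\min(\delta,\delta_0)$ so that this bound is also less than $\min(\delta,\delta_0)$.

Let $(x,p)$ be $\delta'$-small. The running cost is nonnegative, so $(t,x(t))\in\Omega_\delta$ for $t_0\le t<T$. For $t$ close to $T$ we have $\lambda(T-t)<1$. Theorem 3.5 with $\kappa=0$ then shows that $x$ is optimal on $[t,T]$. Since $V$ is continuous, there is a least $t_1\in[t_0,T)$ such that $x$ is optimal on $[t_1,T]$.

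Suppose that $t_1>t_0$. The function $V$ is $C^1$ on the open set $\Omega_\delta$. By Peano's theorem, the problem

$$\xi'=\frac{\partial H}{\partial p}\Big(\xi,-\frac{\partial V}{\partial x}(t,\xi)\Big),\qquad \xi(t_1)=x(t_1)$$

has a solution on a short interval to the left of $t_1$. By (3), $-\frac d{dt}V(t,\xi(t))$ equals its running cost. So $\xi$ followed by $x$ is optimal, and is therefore the state of a characteristic ending at $x(T)$. By uniqueness for (4), $\xi=x$. This contradicts the choice of $t_1$. □

**Proof of Theorem 2.3** — For small $c,\theta>0$ set

$$\mathcal M(c,\theta)=\max\Big(\{0\}\cup\{M(x,p,\theta):\ |x-\bar x|\le c,\ |p|=1,\ N\le cM\}\Big).$$

Condition $(D_\kappa)$ holds exactly when $\mathcal M(c,\theta)=O(\theta^\kappa)$ as $\theta\to0$, for some $c$. In one direction take $c\le1/(2C)$. In the other use $M\le N/c+\mathcal M|p|$.

The function $\mathcal M$ is bounded and globally subanalytic. We apply the theorem on uniform asymptotics in polynomially bounded o-minimal structures [17]. It provides a finite set of rationals such that, for each $c$, either $\mathcal M(c,\cdot)$ vanishes near $0$, or $\mathcal M(c,\theta)\sim K(c)\theta^q$ with $K(c)>0$ and $q$ in that set.

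If the first case occurs for some $c$, then $\bar\kappa=\infty$. Otherwise $\bar\kappa$ is the largest exponent that occurs. □

## 4 Applications to the Bolza Problem

### 4.1 Systems of Constant Rank

**Theorem 4.1** *Assume H₁), H₂) and that all the $\Gamma^k$ have constant dimension near $\bar x$. Let $\bar k$ be the least value of $a+b$ for which (5) fails at points arbitrarily close to $\bar x$, with $\bar k=\infty$ if there is none. Then $(D_\kappa)$ holds if and only if $\kappa\le\bar k$.*

**Proof** — Sections of $\Gamma^k$ are smooth combinations of the $g_i^a$, $a\le k$. By induction on its length, every bracket of weight $w<\bar k$ is a section of $\Gamma^w$ near $\bar x$. Its scaled version contributes at most $CN$ to $M$. The other $Z_j$ contribute at most $C\theta^{\bar k}|p|$. This proves $(D_{\bar k})$.

If $\bar k<\infty$, choose $x$ close to $\bar x$ and $q\perp\Gamma^{\bar k}(x)$ with $\langle q,[g_i^a,g_j^b](x)\rangle\ne0$, where $a+b=\bar k$. As $\theta\to0$ we have $N(x,q,\theta)=O(\theta^{\bar k+1})$, while $M(x,q,\theta)\ge c\,\theta^{\bar k}$ for some $c>0$. So $(D_\kappa)$ fails for $\kappa>\bar k$. □

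The same argument shows that H₂) follows from constant rank and (5). For a system that is locally linearizable by static feedback, the $\Gamma^k$ are involutive and of constant dimension [16]. Every such system therefore satisfies $(D_\infty)$.

In the examples below the data are analytic near $\bar x$. They are modified far away, if necessary, to satisfy H₁).

**a)** If $[g_i,g_j](\bar x)\notin\Gamma^0(\bar x)$ for some $i,j$, then $\bar\kappa=0$ and the critical time scale is $\lambda^{-1}$. If $m=1$ and $[g,[f,g]](\bar x)\notin\Gamma^1(\bar x)$, then $\bar\kappa=1$ and the scale is $\lambda^{-1/3}$.

**b)** For the system

$$x_1'=u,\qquad x_2'=x_1,\qquad x_3'=x_2,\qquad x_4'=x_3+x_2^2$$

we have $g^0=\partial_1$, $g^1=-\partial_2$, $g^2=\partial_3+2x_2\partial_4$ and $g^3=(2x_1-1)\partial_4$. The brackets in (5) vanish for $a+b\le2$, and $\Gamma^3=\mathbf R^4$ near $0$. Hence $\bar\kappa=\infty$ at $0$. Yet $[g^1,g^2]\notin\Gamma^2$, so the system is not linearizable by static feedback.

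**c)** For $x_1'=u$, $x_2'=x_1^3$, we have $\bar\kappa=\infty$ where $x_1\ne0$. At the origin $\bar\kappa=1$, because of the bracket $[g,[g,g^1]]=-6\partial_2$. The inclusions (5) hold at every point, so they cannot replace $(D_\infty)$ when the rank varies.

**d)** The exponent need not be an integer. Consider, at the origin,

$$x_1'=u_1,\quad x_2'=u_2,\quad x_3'=x_1,\quad x_4'=x_5^4x_2+x_5x_3^2,\quad x_5'=0.$$

The only nonzero brackets other than the $g_i^a$ are $\pm2x_5\partial_4$, of weight $3$. So $M$ is comparable to $N+\theta^3|x_5p_4|$. Also $N\ge\theta x_5^4|p_4|$, with equality when $x_1=x_3=0$ and $p$ is the fourth basis vector.

Young's inequality gives $\theta^3|x_5|\le\theta x_5^4+\theta^{11/3}$, which proves $(D_{11/3})$. Taking $x_5=\theta^{2/3+\varepsilon}$ with small $\varepsilon>0$ disproves $(D_\kappa)$ for every larger $\kappa$. Thus $\bar\kappa=11/3$.

### 4.2 Problems with Fixed End Points

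Under $(D_\infty)$, the classical optimality of short extremals holds with no bound on the co-state or on the cost.

**Theorem 4.2** *Assume H₁), H₂), $(D_\infty)$ and that $g(\bar x)$ is injective. There is $\eta>0$ with the following property. If $(x,p)$ solves (4) on an interval of length at most $\eta$ and $|x(t)-\bar x|\le\eta$ throughout, then its control is the unique minimizer of $\int(l+\frac12|u|^2)\,dt$ among all controls joining the same end points in the same time.*

**Proof** — We claim that $\max_t\theta M(x(t),p(t),\theta)\to0$ as $\eta\to0$, uniformly over these solutions.

Otherwise this quantity exceeds some $\varepsilon>0$ along a sequence with $\eta\to0$. For each term, choose by continuity $\vartheta\le\theta$ with $\max_t\vartheta M(x(t),p(t),\vartheta)=\varepsilon$. Restrict the solution to an interval of length $\vartheta$ containing a maximum point, and rescale. Then $\max|h|=\varepsilon$, and by (14) a subsequence of the functions $h$ converges uniformly.

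Since $x\to\bar x$ uniformly and $g(\bar x)$ is injective, the first equation of (14) forces $h_1,\dots,h_m\to0$. Lemma 3.4 then gives $\max|h|\to0$, a contradiction.

It follows that $I(v)<\delta/2$ for small $\eta$, where $\delta$ is given by Theorem 3.5 for $\kappa=\infty$. Take $\varphi=\frac\lambda2|\cdot-z|^2$ with $z=x(T)+p(T)/\lambda$. Then $(x,p)$ is a characteristic, and $\varphi(x(T))=|p(T)|^2/(2\lambda)$. For large $\lambda$ it is $\delta$-small. Its control is the unique minimizer of (1), hence also the unique minimizer among controls with the same final state. □

### 4.3 Regularity of the Value Function for All Horizons

**Theorem 4.3** *Assume H₁), H₂), that $f(\bar x)=0$ and that the pair $(f'(\bar x),g(\bar x))$ is controllable. Assume also that $l(\bar x)=0$ and $l(x)\ge c\min(|x-\bar x|^2,1)$ for some $c>0$. Then $(D_\infty)$ holds if and only if there is $\delta>0$ such that, for all $\lambda>0$ and $\varphi\in\mathcal Q_\lambda$, $V$ is $C^\infty$ on*

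$$\{(t,x):\ -\infty<t<T,\ \ |x-\bar x|<\delta,\ \ \min(T-t,1)\,V(t,x)<\delta\}.$$

*In that case, for small $\delta$, every characteristic with $|x(t_0)-\bar x|<\delta$ and $\min(T-t_0,1)J<\delta$ is the unique optimal one.*

**Proof** — The displayed set contains $\Omega_\delta$, so smoothness implies $(D_\infty)$ by Theorem 2.2.

Conversely, assume $(D_\infty)$ and take $\bar x=0$. Let $\tau<1$ be the constant of Theorem 3.5, and let $\delta\le\tau$. That theorem covers the horizons $\theta<\tau$. For $\theta\ge\tau$, the characteristics in question have cost less than $\delta/\tau$.

Along any trajectory, as long as $|x|\le1$, we have $\frac d{dt}|x|^2\le C(l(x)+\frac12|u|^2)$. So every trajectory with $|x(t_0)|<\delta$ and cost less than $\delta/\tau$ satisfies $|x|^2\le\delta^2+C\delta/\tau$ throughout, provided $\delta$ is small.

Consider such a characteristic on any subinterval of length $\tau$. Its co-state solves

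$$-p'=\Big(f'(x)+\sum_iu_ig_i'(x)\Big)^{\!\star}p-\nabla l(x),\qquad g(x)^\star p=u.$$

As $\delta\to0$, the matrix in parentheses tends to $f'(0)$ in $L^1$, and $g(x)\to g(0)$ uniformly. The controllability Gramian therefore stays uniformly positive, and

$$\max|p|\le C\big(\|u\|_{L^2}+\max|\nabla l(x)|\big).$$

Hence $\max|p|\to0$ as $\delta\to0$, uniformly in $\theta$, $\lambda$ and $\varphi$.

Since $\frac{\partial^2H}{\partial x^2}(0,0)=-l''(0)<0$, the function $H(\cdot,p)$ is uniformly concave near $0$ for small $p$. Let $(\xi,w)$ be a trajectory-control pair from the same initial point, with cost less than $\delta/\tau$. Convexity of $\varphi$ and an integration by parts give

$$J(\xi,w)-J(x,u)\ge\int_{t_0}^T\Big(\tfrac12|w-g(\xi)^\star p|^2+H(x,p)+\Big\langle\frac{\partial H}{\partial x}(x,p),\xi-x\Big\rangle-H(\xi,p)\Big)dt.$$

As $|g(\xi)^\star p-u|\le C|\xi-x|$, the right-hand side is at least $c'\|w-u\|_{L^2}^2$ for some $c'>0$. Thus $u$ is the unique optimal control, and the cost grows quadratically around it. The implicit function argument of Theorem 3.5 gives the smoothness of $V$. □
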